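\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\LE}{L_{\mathrm E}}
\newcommand{\LN}{L_{\mathrm{NE}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}

\title{Undecidable Inclusion and the Limits of\\ Certifiable Generation for Pattern Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
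A generator can certify its output only if that output is included in every language consistent with its data. We study this inclusion requirement for pattern languages. Our main result is that inclusion between terminal-free non-erasing pattern languages is undecidable over every finite alphabet with $k\ge2$ letters. This was open for every $k\ge3$. One explicit pattern with 17 variables serves as the right-hand side for all alphabets. The left-hand side needs only $k+1$ variables, which is the exact threshold for undecidability. When terminals are allowed, inclusion of a one-variable pattern in a fixed 15-variable pattern is undecidable, with or without erasing. We deduce that certifying all but finitely many words of a terminal-free non-erasing pattern language can require examples whose length has no computable bound. We also prove that erasing pattern languages, which are known to be stably generatable, are not certifiably generatable.
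\end{abstract}

\section{Introduction}

In language generation in the limit \cite{KM24}, a learner reads an enumeration of an unknown language and must eventually produce only new members of it. Mansouri, Pour, Velegkas and Zilles \cite{MPVZ26} ask when the learner can also \emph{know} that it has succeeded. They call this certifiable generation and place it strictly between uniform generation and stable generation \cite{KMV25}. A certificate asserts a family of inclusions: the output lies inside every candidate language that contains the data. What can be certified about a concrete class therefore depends on how its languages contain and intersect one another.

The main natural examples in \cite{MPVZ26} are pattern languages. A pattern is a word made of terminal letters and variables, and its language is obtained by substituting words for the variables. The substituted words must be nonempty in Angluin's \emph{non-erasing} version \cite{Ang80} and may be empty in Shinohara's \emph{erasing} version \cite{Shi82}. In either version one may restrict to \emph{terminal-free} patterns. This gives four classes and four inclusion problems.

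Three of these problems have been settled for all alphabets. Jiang, Salomaa, Salomaa and Yu \cite{JSSY95} proved that inclusion is undecidable for patterns with terminals when the alphabet is unbounded, and that it is decidable for terminal-free erasing patterns. Freydenberger and Reidenbach \cite{FR10} extended the undecidability to every fixed finite alphabet with at least two letters. Bremer and Freydenberger \cite{BF12} obtained it with two variables on the left-hand side and more than 2{,}500 on the right.

The fourth problem concerns terminal-free non-erasing patterns. Saarela \cite{Saa20} proved it undecidable over two letters. For three or more letters, Nowotka and Wiedenh\"oft \cite{NW24} name it as one of the two main open problems on pattern languages. They prove undecidability for these alphabets when patterns are extended with length constraints.

\paragraph{Main Contributions.}
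We settle the fourth problem without any extension of the model. For every $k\ge2$, inclusion of terminal-free non-erasing pattern languages over $k$ letters is $\Pi^0_1$-complete (Theorem~\ref{thm:tf}). The right-hand side is one explicit pattern with 17 variables, the same for all $k$. The left-hand side has $k+1$ variables, while $k$ variables give a decidable problem. For patterns with terminals we obtain undecidability with one variable on the left and 15 on the right (Theorem~\ref{thm:one}). Together with the decidable case in \cite{JSSY95}, this determines the status of all four problems for every finite alphabet with at least two letters and every bound on the number of left-hand variables.

We then return to generation. One example suffices to certify an infinite subset of a terminal-free non-erasing pattern language, and finitely many suffice to certify all of it. We show that no computable function of the pattern length bounds the length of the examples needed for the latter task, even if finitely many target words may be omitted (Theorem~\ref{thm:breadth}).

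Finally, erasing pattern languages are shown in \cite{MPVZ26} to be stably but not uniformly generatable, which leaves their certifiability undecided. We prove that they are certifiably generatable with query feedback and not without it (Theorem~\ref{thm:erasing}).

The reduction builds on several earlier ideas. Making one pattern match all faulty encodings of a counter machine computation is the method of \cite{JSSY95,FR10}. Letting variables play the role of letters follows \cite{Saa20,NW24}, and \cite{NW24} also arranges a match whenever two such variables coincide. Packing several conditions into one equation and testing for unary words by commutation are standard for word equations \cite{KMP00}. For general positive sentences about words, undecidability with one universal variable is due to Durnev \cite{Dur95}. The particular feature of our construction is that the right-hand pattern performs a single fixed test, and the left-hand pattern lists inputs for it. The same test detects faulty computations and detects when the letter variables fail to form a permutation of the alphabet.

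\section{Preliminaries}

Let $\Sigma$ be a finite alphabet with $k\ge2$ letters, two of which are $0$ and $1$. Let $\cZ$ be a countably infinite set of variables disjoint from $\Sigma$. We write $[n]=\{1,\dots,n\}$. A \emph{factor} of a word is a contiguous subword.

\begin{definition}[\cite{Ang80,Shi82}]
A \emph{pattern} is a word $\alpha\in(\Sigma\cup\cZ)^+$ with at least one variable. It is \emph{terminal-free} if $\alpha\in\cZ^+$. A \emph{substitution} is a morphism $(\Sigma\cup\cZ)^*\to\Sigma^*$ that fixes every letter of $\Sigma$. The language $\LE(\alpha)$ consists of the images of $\alpha$ under all substitutions. The language $\LN(\alpha)$ consists of its images under \emph{non-erasing} substitutions, which map no symbol to the empty word.
\end{definition}

If $x$ is the only variable of $\alpha$, we write $\alpha(u)$ for the result of substituting $u$ for $x$. Membership in a pattern language is decidable, so all inclusion problems below belong to $\Pi^0_1$, the class of complements of recursively enumerable sets.

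An \emph{interpretation} is any non-erasing morphism $(\Sigma\cup\cZ)^*\to\Sigma^*$. It need not fix $\Sigma$. Let $\widehat\alpha$ be the terminal-free pattern obtained from $\alpha$ by replacing each letter $a\in\Sigma$ with a new variable $z_a$. Then
\begin{equation}\label{eq:hat}
\LN(\widehat\alpha)=\{h(\alpha):h\text{ is an interpretation}\}.
\end{equation}

For a collection $\cL$ of infinite languages and a set $T$ contained in one of them, the \emph{closure} of $T$ is $\cl_\cL(T)=\bigcap\{L\in\cL:T\subseteq L\}$. A \emph{generator} maps each finite sequence of examples to an infinite set of words.

\begin{definition}[\cite{MPVZ26}]
A collection $\cL$ is \emph{certifiably generatable} if there are a generator $\cG$ and a set of \emph{certified} finite sequences with two properties. If $\sigma$ is certified, then $\cG(\sigma)$ is contained in every $L\in\cL$ that contains the entries of $\sigma$. Moreover, every enumeration of every $K\in\cL$ has a certified prefix.
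\end{definition}

In the version \emph{with query feedback}, the generator asks one membership query per round, and a certified output must be valid for every language consistent with the examples and the answers.

\begin{theorem}[\cite{MPVZ26}]\label{thm:known}
Let $\cL$ be a collection of infinite languages.
\begin{enumerate}[label=(\roman*)]
\item $\cL$ is certifiably generatable if and only if every $K\in\cL$ has a finite subset with infinite closure.
\item $\cL$ is certifiably generatable with query feedback if and only if every $K\in\cL$ has finite sets $T^+\subseteq K$ and $T^-\subseteq\Sigma^*\setminus K$ such that the members of $\cL$ that contain $T^+$ and avoid $T^-$ have infinite intersection.
\end{enumerate}
\end{theorem}

We use two-counter machines in a form in which the two counters are served alternately.

\begin{definition}\label{def:machine}
A \emph{machine} $M$ has states $[Q]$, a transition function $\tau:[Q]\times\{0,1\}\to[Q]$, and an update function $\delta:[Q]\to\{-1,0,1\}$ with $\delta(\tau(q,0))\ge0$ for all $q$. Its computation is given by $q_0=1$, $c_0=c_1=0$, and
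\begin{equation}\label{eq:step}
q_{t+1}=\tau\bigl(q_t,\min(c_t,1)\bigr),\qquad c_{t+2}=c_t+\delta(q_{t+1}).
\end{equation}
It \emph{halts} if $q_t=Q$ for some $t$. We require that in this case $q_{t'}=Q$ and $c_{t'}=0$ for all $t'\ge t$.
\end{definition}

Halting of ordinary two-counter machines started with empty counters is $\Sigma^0_1$-complete \cite{Min67}. Such a machine is effectively converted to the form above. Step $t$ serves counter $t\bmod 2$, whose current value is $c_t$. A state records the next instruction, the parity of the step, and the update just made. If the instruction concerns the other counter, the step is idle. Instead of stopping, the machine empties both counters and then idles in state $Q$ forever. To prove $\Pi^0_1$-hardness, it therefore suffices to reduce from non-halting of these machines.

\section{Inclusion of Pattern Languages}\label{sec:inclusion}

We first define the fixed right-hand pattern and show that it searches a list of inputs. We then supply one list of inputs that encodes a machine, and a second list that makes the terminals unnecessary.

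\subsection{A Fixed Pattern That Searches a Table}

The \emph{test} is the 8-tuple $U=(U_1,\dots,U_8)$ given by
\begin{align*}
(U_1,U_2,U_3,U_4)&=(p_1,p_2,p_3,p_4),\\
U_5&=y_1\;p_1\,0v\,p_2\,0v'\,p_3\,v\,p_4\;y_2,\\
U_6&=y_1\;p_1\,v0\,p_2\,v'0\,p_3\,v\,p_4\;y_2,\\
(U_7,U_8)&=(p_5,\;y_3y_4\,p_5\,y_5).
\end{align*}
All symbols here other than $0$ are variables. A morphism $g$ \emph{matches} a tuple of words $(w_1,\dots,w_8)$ if $g(U_j)=w_j$ for every $j$.

Define three \emph{separators}
\[
\sA=00\,1(01)^2\,00,\qquad \sB=00\,1(01)^3\,00,\qquad \sC=00\,1(01)^4\,00 .
\]
For an 8-tuple $R$, write $\langle R\rangle=R_1\sB R_2\sB\cdots\sB R_8$. With three further variables $y_0,d,y_6$, set
\begin{equation}\label{eq:beta}
\beta=y_0\;\sA\,d\,\sB\;\langle U\rangle\;\sC\,d\,\sA\;y_6 .
\end{equation}
The pattern $\beta$ has 15 variables, and its only terminals are $0$ and $1$.

A \emph{row} is an 8-tuple of nonempty words over $\Sigma\cup\{x\}$. The \emph{table} of the rows $R^1,\dots,R^m$ is the word
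\begin{equation}\label{eq:table}
0\,\sA\;\prod_{i=1}^m\Bigl(0^i\,\sB\,\langle R^i\rangle\,\sC\,0^i\,\sA\Bigr)\;0 .
\end{equation}
The two copies of the label $0^i$ confine a match of the test to a single row.

\begin{lemma}\label{lem:table}
Let $\alpha$ be the table of $R^1,\dots,R^m$.
\begin{enumerate}[label=(\roman*)]
\item Let $h$ be a substitution or an interpretation. Suppose that an interpretation $g$ agrees with $h$ on $\Sigma$ and matches $h(R^i)$ for some $i$. Then $g$ can be given nonempty values on $y_0,d,y_6$ so that $g(\beta)=h(\alpha)$.
\item Let $h$ be a substitution such that no entry of any $h(R^i)$ has the factor $10101$. Then every substitution $g$ with $g(\beta)=h(\alpha)$, erasing or not, matches $h(R^i)$ for some $i$. Moreover, $h(\alpha)$ has no factor $1(01)^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\alpha=\gamma\,\sA\,0^i\,\sB\langle R^i\rangle\sC\,0^i\,\sA\,\gamma'$. Both $\gamma$ and $\gamma'$ contain a terminal. Set $g(y_0)=h(\gamma)$, $g(d)=h(0^i)$ and $g(y_6)=h(\gamma')$.

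(ii) A word $1(01)^r$ begins and ends with $1$ and does not contain $00$. Every separator begins and ends with $00$. Hence an occurrence of $1(01)^r$ in $h(\alpha)$ lies inside one entry or inside one of the separators displayed in \eqref{eq:table}. For $r\ge2$ it cannot lie inside an entry. This proves the last assertion. It also shows that the displayed separators are the only occurrences of $\sA,\sB,\sC$ in $h(\alpha)$, since an alternating factor flanked by $00$ must be the whole middle part of its separator.

Now let $g(\beta)=h(\alpha)$. The first $\sA$ of $\beta$ is followed later by $\sB$, so it is not aligned with the last $\sA$ of the table. It is therefore aligned with the $\sA$ that precedes $0^i\sB$, for some $i$. Since $g(d)$ is followed by $\sB$, either $g(d)=0^i$ or $g(d)$ begins with $0^i\sB$. In the same way, the $\sC$ of $\beta$ is aligned with the $\sC$ that precedes $0^j\sA$, for some $j$, and either $g(d)=0^j$ or $g(d)$ begins with $0^j\sA$.

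No word begins with both $0^i\sB$ and $0^j\sA$, and a word in $0^*$ begins with neither. Thus $g(d)=0^i=0^j$. Consequently $g(\langle U\rangle)=h(\langle R^i\rangle)$. The latter word has exactly seven occurrences of $\sB$. The seven copies of $\sB$ in $\langle U\rangle$ must be aligned with them in order, so $g$ matches $h(R^i)$.
\end{proof}

\subsection{One-Variable Patterns}

Fix a machine $M$. We encode a state $q$ by $1^q$ and a counter value $c$ by $0^{c+4}$. The one-variable pattern
\[
V=000\;1\,0^4\,1^{\tau(1,0)}\,0^4\,1\;\;x\;\;0\,(1^Q0^4)^3\,1^Q\;00
\]
forces an encoding to begin like the computation of $M$ and to end in the halting state. Errors in between are of two kinds.

The finite set $\cF$ of \emph{forbidden words} consists of the letters in $\Sigma\setminus\{0,1\}$, the words $1^{Q+1}$, $101$, $1001$ and $10001$, and the words
\[
0\,1^q\,0^{4+e}\,1^r\,0\qquad\text{with }q,r\in[Q],\ e\in\{0,1\},\ r\ne\tau(q,e).
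\]
The finite set $\cP$ consists of the following quadruples, where $q,r,s$ range over $[Q]$:
\[
\begin{array}{ll}
(1,\ 1^r,\ 1^s,\ 0^{2+\delta(r)}) & \text{(counter too large)},\\[2pt]
(00,\ 1^r,\ 1^s,\ 0^{2+\delta(r)}1) & \text{(counter too small)},\\[2pt]
(0\,1^q\,0^4,\ 1^r,\ 1^s,\ 0)\quad\text{with }r\ne\tau(q,1) & \text{(wrong state)}.
\end{array}
\]
An \emph{instance} of $P=(P_1,P_2,P_3,P_4)$ is a word
\begin{equation}\label{eq:instance}
P_1\,0^{i+1}\,P_2\,0^{j+1}\,P_3\,0^{i}\,P_4\qquad\text{with }i,j\ge0 .
\end{equation}
It is \emph{proper} if $i,j\ge1$.

\begin{lemma}\label{lem:errors}
\begin{enumerate}[label=(\roman*)]
\item If $M$ halts, then for infinitely many $u\in\Sigma^+$ no factor of $V(u)$ is a forbidden word or an instance of a member of $\cP$.
\item If $M$ does not halt, then for every $u\in\Sigma^*$ we can write $V(u)=wfw'$, where $|w|\ge2$, $|w'|\ge1$, and $f$ is a forbidden word or a proper instance of a member of $\cP$.
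\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(Sketch.)} The forbidden words enforce the block format and check the transitions at counter values $0$ and $1$. The first two kinds of quadruples compare each block of zeros with the next block but one. The third kind checks the remaining transitions. Appendix~\ref{app:inclusion} gives the full proof.
\end{proof}

The \emph{error rows} of $M$ are
\begin{align}
&(0,\,0,\,0,\,0,\ 0^{11},\,0^{11},\ F,\ V)&&\text{for }F\in\cF,\label{eq:rowF}\\
&(P_1,P_2,P_3,P_4,\ V,\,V,\ 0,\ 0000)&&\text{for }P\in\cP.\label{eq:rowP}
\end{align}

\begin{lemma}\label{lem:rows}
Let $h_u$ be a substitution with $h_u(x)=u$.
\begin{enumerate}[label=(\roman*)]
\item If $M$ halts, there are infinitely many $u\in\Sigma^+$ such that, for every error row $R$, no substitution matches $h_u(R)$ and no entry of $h_u(R)$ has the factor $10101$.
\item If $M$ does not halt, then for every $u\in\Sigma^*$ some non-erasing substitution matches $h_u(R)$ for some error row $R$.
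\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $u$ from Lemma~\ref{lem:errors}(i). The word $V(u)$ does not contain $101$, and by inspection no constant entry contains $10101$. A match of \eqref{eq:rowF} would make $F$ a factor of $V(u)$. Suppose that $g$ matches \eqref{eq:rowP}. Then $g(U_5)=g(U_6)$. Comparing factors of equal length gives $0g(v)=g(v)0$ and $0g(v')=g(v')0$. Thus $g(v),g(v')\in0^*$, and $g(U_5)=V(u)$ contains an instance of $P$. Both conclusions contradict the choice of $u$.

(ii) Write $V(u)=wfw'$ as in Lemma~\ref{lem:errors}(ii). If $f\in\cF$, use row \eqref{eq:rowF} with $F=f$. Split $w$ into nonempty values for $y_3$ and $y_4$, map $p_5$ to $f$ and $y_5$ to $w'$, and map all other variables to $0$. This is a match because $|U_5|=|U_6|=11$. If $f$ is a proper instance \eqref{eq:instance}, use row \eqref{eq:rowP}. Map $(p_1,\dots,p_4)$ to $P$, map $(y_1,v,v',y_2)$ to $(w,0^i,0^j,w')$, and map all other variables to $0$.
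\end{proof}

\begin{theorem}\label{thm:one}
Let $\beta$ be the 15-variable pattern \eqref{eq:beta}. Over every finite alphabet containing $0$ and $1$, it is $\Pi^0_1$-complete to decide, for a given one-variable pattern $\alpha$, whether $\LN(\alpha)\subseteq\LN(\beta)$. The same holds for $\LE(\alpha)\subseteq\LE(\beta)$.
\end{theorem}

\begin{proof}
Let $\alpha$ be the table of the error rows of $M$, which is computable from $M$. If $M$ does not halt, Lemmas~\ref{lem:rows}(ii) and~\ref{lem:table}(i) give $\alpha(u)\in\LN(\beta)$ for every $u\in\Sigma^*$. Then both inclusions hold. If $M$ halts, Lemmas~\ref{lem:rows}(i) and~\ref{lem:table}(ii) give a nonempty $u$ with $\alpha(u)\notin\LE(\beta)$. Then both fail.
\end{proof}

\subsection{Terminal-Free Patterns}

Replacing letters by variables creates two difficulties. On the left, the new variables may receive arbitrary words, and all resulting words must still be matched when $M$ does not halt. On the right, they may receive unintended values and produce a false match when $M$ halts.

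For the first difficulty we add the \emph{alphabet rows}
\begin{align}
&(0,\,0,\,0,\,0,\ 0^{11},\,0^{11},\ 0,\ a00)&&\text{for }a\in\Sigma,\label{eq:split}\\
&(0,\,0,\,0,\,0,\ 0^{11},\,0^{11},\ a,\ 00b0)&&\text{for distinct }a,b\in\Sigma.\label{eq:equal}
\end{align}
Row \eqref{eq:split} is one letter too short to be matched without erasing, but can be matched once $a$ is replaced by a longer word. Row \eqref{eq:equal} can be matched once $a$ and $b$ are replaced by the same word.

For the second difficulty we use the header $\sH=0011(01)^5$ and define
\begin{equation}\label{eq:betastar}
\beta^\star=\widehat{\sH\beta}.
\end{equation}
This terminal-free pattern has 17 variables and does not depend on $\Sigma$.

\begin{lemma}\label{lem:header}
Suppose that $w\in\Sigma^*$ begins with $00$ and has no factor $1(01)^5$. If $g$ is an interpretation and $g(\sH)$ is a prefix of $\sH w$, then $g(0)=0$ and $g(1)=1$.
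\end{lemma}

\begin{proof}
The word $1(01)^5$ occurs exactly once in $\sH w$, at positions $4$ to $14$.

The square $g(0)g(0)$ is a prefix of $\sH w$. If $|g(0)|\ge2$, then its second half begins with $00$ and starts at position $3$ or later. No occurrence of $00$ starts at positions $3$ to $14$. So the first half covers positions $1$ to $14$, and the square contains $1(01)^5$ twice. This is impossible, and hence $g(0)=0$.

The square $g(1)g(1)$ therefore starts at position $3$. If $|g(1)|\ge2$, then its second half begins with $11$ and starts at position $5$ or later. No occurrence of $11$ starts at positions $5$ to $14$, which gives the same contradiction. Hence $g(1)=1$.
\end{proof}

Part (i) of the next theorem is our main result. Part (ii) is a standard observation, included to show that part (i) is sharp.

\begin{theorem}\label{thm:tf}
Let $|\Sigma|=k\ge2$.
\begin{enumerate}[label=(\roman*)]
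\item It is $\Pi^0_1$-complete to decide, for a given terminal-free pattern $\alpha$ with $k+1$ variables, whether $\LN(\alpha)\subseteq\LN(\beta^\star)$.
\item It is decidable, for given terminal-free patterns $\alpha$ and $\gamma$ such that $\alpha$ has at most $k$ variables, whether $\LN(\alpha)\subseteq\LN(\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\alpha_M$ be the table of the error rows of $M$ together with the alphabet rows, and set $\alpha_M^\star=\widehat{\sH\alpha_M}$. Its variables are $x$ and the $k$ variables $z_a$. We prove that
\begin{equation}\label{eq:dichotomy}
\LN(\alpha_M^\star)\setminus\LN(\beta^\star)\ \text{ is empty if $M$ does not halt, and infinite if $M$ halts.}
\end{equation}

\emph{Suppose that $M$ does not halt.} Let $h$ be an interpretation. By \eqref{eq:hat}, we need an interpretation $g$ with $g(\sH\beta)=h(\sH\alpha_M)$. By Lemma~\ref{lem:table}(i), it suffices to find one that agrees with $h$ on $\Sigma$ and matches $h(R)$ for some row $R$.

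\textbf{Case 1.} Some $a\in\Sigma$ has $|h(a)|\ge2$. Split $h(a)$ into nonempty values for $y_3$ and $y_4$, and map all other variables to $h(0)$. This matches the image of row \eqref{eq:split}.

\textbf{Case 2.} Some distinct $a,b\in\Sigma$ have $h(a)=h(b)$. Map $p_5$ to $h(a)$ and all other variables to $h(0)$. This matches the image of row \eqref{eq:equal}.

\textbf{Case 3.} Otherwise $h$ maps $\Sigma$ injectively into $\Sigma$. As $\Sigma$ is finite, $h$ restricts to a permutation $\pi$ of $\Sigma$, which we extend to words. Then $\pi^{-1}\circ h$ is a substitution. By Lemma~\ref{lem:rows}(ii), some non-erasing substitution $g'$ matches $\pi^{-1}(h(R))$ for some error row $R$. Take $g=\pi\circ g'$.

\emph{Suppose that $M$ halts.} Let $u$ be any of the infinitely many words from Lemma~\ref{lem:rows}(i). Then $\sH\,\alpha_M(u)\in\LN(\alpha_M^\star)$, and distinct $u$ give distinct words. Assume that some interpretation $g$ satisfies $g(\sH\beta)=\sH\,\alpha_M(u)$.

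No entry of an alphabet row contains $10101$, so Lemma~\ref{lem:table}(ii) applies to $\alpha_M$ and $h_u$. In particular, $\alpha_M(u)$ has no factor $1(01)^5$. It also begins with $00$. Lemma~\ref{lem:header} gives $g(0)=0$ and $g(1)=1$. Since $\beta$ has no other terminals, we may regard $g$ as a non-erasing substitution with $g(\beta)=\alpha_M(u)$.

By Lemma~\ref{lem:table}(ii), $g$ matches $h_u(R)$ for some row $R$. This is not an error row, by the choice of $u$. It is not row \eqref{eq:split}, because $|g(U_8)|\ge4$. It is not row \eqref{eq:equal}, because $g(U_8)=00b0$ forces $g(p_5)=b$, whereas $g(U_7)=a$ forces $g(p_5)=a$. This contradiction proves \eqref{eq:dichotomy}.

(ii) Let $e$ map the variables of $\alpha$ to distinct letters. If $\LN(\alpha)\subseteq\LN(\gamma)$, then $e(\alpha)\in\LN(\gamma)$. Conversely, suppose that $g(\gamma)=e(\alpha)$ with $g$ non-erasing. Then $e^{-1}\circ g$ is a non-erasing morphism that takes $\gamma$ to $\alpha$, and composing with it gives $\LN(\alpha)\subseteq\LN(\gamma)$. Inclusion thus reduces to one membership test.
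\end{proof}

\begin{remark}
The remaining alphabet sizes give decidable problems. Over an infinite alphabet, the proof of part (ii) applies to every $\alpha$. Over a unary alphabet, pattern languages are effectively regular. Hence terminal-free non-erasing inclusion is undecidable exactly when $2\le|\Sigma|<\infty$.
\end{remark}

\section{Certifiable Generation of Pattern Languages}\label{sec:generation}

A certified output is always contained in the closure of the examples. This section shows how slowly that closure can grow for non-erasing patterns, and that for erasing patterns it can stay finite forever.

\subsection{Certifying Almost All of the Target}

Let $\mathcal N_\Sigma$ be the collection of terminal-free non-erasing pattern languages. These languages are closed under non-erasing morphisms, so any single example already has an infinite closure. We ask how long the examples must be before a certified output can contain all but finitely many words of the target. For a terminal-free pattern $\alpha$, let $\lambda(\alpha)$ be the least $\ell$ for which some set $T\subseteq\LN(\alpha)$ of words of length at most $\ell$ makes $\LN(\alpha)\setminus\cl_{\mathcal N_\Sigma}(T)$ finite. A finite set whose closure is exactly the target is a \emph{characteristic sample} in the sense of Angluin \cite{Ang82}.

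\begin{theorem}\label{thm:breadth}
Let $|\Sigma|=k\ge2$. Then $\lambda(\alpha)$ is finite for every terminal-free pattern $\alpha$. If $\alpha$ has at most $k$ variables, then $\lambda(\alpha)\le|\alpha|$. No computable function $f$ satisfies $\lambda(\alpha)\le f(|\alpha|)$ for all terminal-free patterns $\alpha$ with $k+1$ variables.
\end{theorem}

The proof is in Appendix~\ref{app:generation}. Since $\lambda$ is defined through closures, the lower bound applies to all generators, computable or not, and also when a teacher selects the examples.

\subsection{A Separation Witnessed by Erasing Pattern Languages}

Let $\mathcal E_\Sigma$ be the collection of all erasing pattern languages. In the hierarchy of \cite{MPVZ26}, uniform generation implies certifiable generation, which implies certifiable generation with query feedback, which implies stable generation. The next theorem locates $\mathcal E_\Sigma$ exactly in this chain.

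\begin{theorem}\label{thm:erasing}
For every finite alphabet $\Sigma$ with at least two letters, $\mathcal E_\Sigma$ is certifiably generatable with query feedback, but is not certifiably generatable.
\end{theorem}

\begin{proof}
\emph{(Sketch.)} The positive part follows directly from the two-word witnesses of \cite{MPVZ26}. For the negative part, let $\omega$ list every letter of $\Sigma$ once, and take the target $\LE(x\,0\,(x\,\omega\,1)^3)$. Each of its finite subsets is contained in a pattern language that meets the target in only finitely many words. Appendix~\ref{app:generation} gives the full proof.
\end{proof}

\section{Conclusion}

Inclusion of terminal-free non-erasing pattern languages is undecidable over every finite alphabet with at least two letters, and undecidability begins as soon as the left-hand pattern has more variables than the alphabet has letters. At the same threshold, the example length needed to certify almost all of a target changes from linear to having no computable bound. For erasing pattern languages, positive examples need never certify any infinite set. Our bounds are sharp only on the left-hand side. We do not claim that 15 and 17 variables are optimal on the right, and we have not determined the least numbers that give undecidability.

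\paragraph{AI Disclosure.} This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proofs Omitted from Section~\ref{sec:inclusion}}\label{app:inclusion}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
A \emph{block} is a maximal run of one letter.

\textbf{Proof of (i).} Suppose that $M$ halts, and put $n_t=c_t+4$. For every sufficiently large $N$, the word
\[
W=000\;1^{q_0}0^{n_0}\,1^{q_1}0^{n_1}\cdots 1^{q_{N-1}}0^{n_{N-1}}\,1^{q_N}\;00
\]
equals $V(u)$ for a nonempty $u$, because eventually $q_t=Q$ and $n_t=4$. The word $W$ is binary, its blocks of ones have length at most $Q$, and its inner blocks of zeros have length at least $4$. Together with \eqref{eq:step}, this shows that $W$ contains no forbidden word.

Suppose that $W$ contains an instance \eqref{eq:instance} of some $P\in\cP$. Since $P_4$ begins with $0$, the factors $P_2=1^r$ and $P_3=1^s$ are consecutive blocks of ones in $W$. Say that they encode $q_{t+1}$ and $q_{t+2}$, where $-1\le t\le N-2$.

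\emph{Counter too large.} Here $P_2$ is preceded by $1\,0^{i+1}$, so $t\ge0$ and $n_t=i+1\ge4$. The factor $P_3$ is followed by at least $i+2+\delta(r)\ge4$ zeros, so these lie in an inner block. Thus $n_{t+2}\ge n_t+\delta(r)+1$, contradicting \eqref{eq:step}.

\emph{Counter too small.} Here $P_3$ is followed by $0^{i+2+\delta(r)}1$, so $n_{t+2}=i+2+\delta(r)\ge4$ and $i\ge1$. The factor $P_2$ is preceded by at least $i+3\ge4$ zeros, so $t\ge0$ and $n_t\ge i+3$. Thus $n_{t+2}\le n_t+\delta(r)-1$, contradicting \eqref{eq:step}.

\emph{Wrong state.} Here $P_2$ is preceded by $0\,1^q\,0^{i+5}$, so $t\ge0$, $q_t=q$ and $c_t\ge1$. Thus $r=q_{t+1}=\tau(q,1)$, contradicting the definition of $P$.

\textbf{Proof of (ii).} Suppose that $V(u)$ has no factorization of the stated kind. We show that $M$ halts.

Every forbidden word contains a nonzero letter, and has at most one leading zero and at most one trailing zero. Since $V(u)$ begins with $000$ and ends with $00$, any occurrence of a forbidden word would have at least two letters before it and one after it. So $V(u)$ contains no forbidden word. By the shape of $V$, it follows that
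\[
V(u)=000\;1^{r_0}0^{m_0}\,1^{r_1}0^{m_1}\cdots1^{r_{N-1}}0^{m_{N-1}}\,1^{r_N}\;00,
\]
where $N\ge6$, all $r_t\in[Q]$, all $m_t\ge4$, and
\begin{equation}\label{eq:ends}
r_0=1,\qquad m_0=m_1=4,\qquad r_{N-3}=Q .
\end{equation}

Fix $0\le t\le N-3$, and put $r=r_{t+1}$, $s=r_{t+2}$ and $j=m_{t+1}-1\ge1$. Each instance found below uses these values. It begins no earlier than the third letter of $V(u)$ and ends no later than the last $1$, so it has the required margins.

If $m_{t+2}>m_t+\delta(r)$, then $i=m_t-1\ge1$ gives a proper instance of the kind ``counter too large''. If $m_{t+2}<m_t+\delta(r)$, then $i=m_{t+2}-2-\delta(r)$ satisfies $i\ge1$ and $i+3\le m_t$, and gives a proper instance of the kind ``counter too small''. Hence
\begin{equation}\label{eq:counter}
m_{t+2}=m_t+\delta(r_{t+1}).
\end{equation}

If $m_t\in\{4,5\}$, the absence of forbidden words gives $r=\tau(r_t,m_t-4)$. If $m_t\ge6$ and $r\ne\tau(r_t,1)$, take $q=r_t$ and $i=m_t-5\ge1$. By \eqref{eq:counter} we have $m_{t+2}\ge i+1$, so this gives a proper instance of the kind ``wrong state''. Hence in all cases
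\begin{equation}\label{eq:state}
r_{t+1}=\tau\bigl(r_t,\min(m_t-4,1)\bigr).
\end{equation}

Equations \eqref{eq:counter} and \eqref{eq:state} are the recurrence \eqref{eq:step} for the pairs $(r_t,m_t-4)$, and the initial values agree by \eqref{eq:ends}. By induction, $r_t=q_t$ and $m_t-4=c_t$ for all $t\le N-2$. In particular $q_{N-3}=Q$, so $M$ halts.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:generation}}\label{app:generation}

\begin{proof}[Proof of Theorem~\ref{thm:breadth}]
Let $K=\LN(\alpha)$ and $w\in K$. As observed by Angluin \cite{Ang80}, only finitely many non-erasing pattern languages contain $w$, because their patterns have length at most $|w|$. For each such language $L$ with $K\not\subseteq L$, choose a word of $K\setminus L$. These words together with $w$ have closure $K$. So $\lambda(\alpha)$ is finite.

If $\alpha$ has at most $k$ variables, the proof of Theorem~\ref{thm:tf}(ii) shows that the single word $e(\alpha)$ has closure $K$. Its length is $|\alpha|$.

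Suppose that a computable $f$ bounds $\lambda$ on patterns with $k+1$ variables. Given a machine $M$, put $K=\LN(\alpha_M^\star)$ and compute the set $T$ of all words in $K$ of length at most $f(|\alpha_M^\star|)$. Closures are monotone, so $K\setminus\cl_{\mathcal N_\Sigma}(T)$ is finite. If $T\subseteq\LN(\beta^\star)$, then $\cl_{\mathcal N_\Sigma}(T)\subseteq\LN(\beta^\star)$. In that case $K\setminus\LN(\beta^\star)$ is finite, and $M$ does not halt by \eqref{eq:dichotomy}. If $T\not\subseteq\LN(\beta^\star)$, then $M$ halts by \eqref{eq:dichotomy}. Finitely many membership tests would thus decide halting, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasing}]
\textbf{With query feedback.} In proving stable generatability of $\mathcal E_\Sigma$, Mansouri et al.\ \cite{MPVZ26} show the following: for each $K\in\mathcal E_\Sigma$, the erasing pattern languages whose first two words in shortlex order are those of $K$ have infinite intersection. Let $T^+$ consist of these two words, and let $T^-$ consist of the finitely many words outside $K$ that precede the second. A language that contains $T^+$ and avoids $T^-$ has the same first two words as $K$. Theorem~\ref{thm:known}(ii) now applies.

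\textbf{Without query feedback.} We use the theorem of Fine and Wilf \cite{FW65}: a word with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$. The final step, in which a difference of lengths bounds the total length of a substitution, adapts the argument against uniform generation in \cite{MPVZ26}.

Let $k=|\Sigma|$, let $\omega$ contain every letter of $\Sigma$ exactly once, and put
\[
\alpha=x\,0\,(x\,\omega\,1)^3,\qquad K=\LE(\alpha).
\]
By Theorem~\ref{thm:known}(i) and monotonicity, it suffices to show that every nonempty finite set $T=\{\alpha(u_1),\dots,\alpha(u_m)\}$ has finite closure. Let $n=\max_i|u_i|$. Take distinct variables $z_{i,a}$ for $i\in[m]$ and $a\in\Sigma$, and let $\varphi_i$ be the morphism $a\mapsto z_{i,a}$. Define
\[
X=\varphi_1(u_1)\cdots\varphi_m(u_m),\qquad
Y=\varphi_1(u_1\omega)\cdots\varphi_m(u_m\omega),\qquad
\gamma=X\,0\,(Y1)^3 .
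\]
For fixed $i$, mapping each $z_{i,a}$ to $a$ and erasing all other variables takes $\gamma$ to $\alpha(u_i)$. Hence the closure of $T$ is contained in $K\cap\LE(\gamma)$. We show that $\alpha(u)\in\LE(\gamma)$ implies $|u|\le kn$.

Let $g(\gamma)=\alpha(u)$, and put $r=g(Y)1$ and $s=u\omega1$. Then
\begin{equation}\label{eq:cubes}
g(X)\,0\,r^3=u\,0\,s^3 .
\end{equation}
Suppose that $|r|>|s|$. Then $0s^3$ is a suffix of $r^3$. Comparing lengths in \eqref{eq:cubes} gives $3|r|\le|u|+3|s|<4|s|$. So $s^3$ has periods $|r|$ and $|s|$ and length at least $|r|+|s|$, and therefore it has period $p=\gcd(|r|,|s|)$. The word $r$ is a suffix of $s^3$ and $p$ divides $|r|$. Hence $r^3$ has period $p$, and thus period $|s|$. But $r^3$ contains the factor $0s$, whose first letter is $0$ and whose last letter, $|s|$ positions later, is $1$. This is a contradiction.

Thus $|r|\le|s|$, and \eqref{eq:cubes} gives $|g(X)|\ge|u|$. Every variable $z_{i,a}$ occurs exactly once more in $Y$ than in $X$. Consequently,
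\[
\sum_{i,a}|g(z_{i,a})|=|g(Y)|-|g(X)|\le(|s|-1)-|u|=k .
\]
Every variable occurs at most $n$ times in $X$, so $|u|\le|g(X)|\le kn$. Hence $K\cap\LE(\gamma)$ is finite, and so is the closure of $T$.
\end{proof}

\end{document}
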